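# A Short Proof of the Convergence of Matching Pursuits

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the convergence theorem of Mallat and Zhang for matching pursuits, in any Hilbert space, for any dictionary and any fixed optimality factor $0<\alpha\le1$. A sum of consecutive terms of the expansion has a squared norm at most $3+2/\alpha$ times the energy of its coefficients. This follows by induction, by removing the larger of the two end terms. The expansion therefore converges for the same reason as an orthogonal series. The proof needs no subsequence, no weak limit and no lemma on numerical sequences. It carries over to greedy selections a device used by Sakai for quasi-periodic products of projections. An example shows that no constant smaller than $2/\alpha-1$ is valid for all dictionaries.

## 1 Introduction

An orthogonal series converges as soon as its coefficients have a finite energy, because the squared norm of a block of terms equals the energy of its coefficients. A matching pursuit also produces coefficients of finite energy. However, its vectors are taken from a redundant dictionary and may be almost parallel, so many small terms could conceivably add up to a large vector. To prove convergence, one must exclude this accumulation.

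Mallat and Zhang [6] did so by adapting the proof of Jones [4] for projection pursuit regression. That proof, like the later variants known to us, isolates favorable iterations at which the coefficient is unusually small, and then passes from these iterations to all others. We show that for a fixed optimality factor, which is the setting of [6], no iteration needs to be isolated. Every block of consecutive terms satisfies the same upper bound as an orthogonal sum, up to a constant. Section 2 states the convergence theorem and this block inequality. The entire proof is in Appendix A.

Sakai [8] proved an inequality of the same form for quasi-periodic products of orthogonal projections. Section 3 explains what our argument owes to his, and compares it with earlier proofs for greedy algorithms. Section 4 derives a bound on the displacement of the residues, and shows that our constant exceeds the best possible one by at most 4.

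### Notations

The space $\mathbf H$ is a real or complex Hilbert space, not necessarily separable. The inner product $\langle f,g\rangle$ is linear in $f$. We write $P_{\mathbf V}$ for the orthogonal projector on a closed subspace $\mathbf V$.

## 2 Convergence in Hilbert Spaces

A dictionary is a non-empty family $\mathcal D$ of unit vectors of $\mathbf H$. Let $\mathbf V$ be its closed linear span and let $\mathbf W=\mathbf V^\perp$. We do not suppose that $\mathbf V=\mathbf H$.

Fix $0<\alpha\le 1$ and $f\in\mathbf H$. A matching pursuit starts from the residue $R^0f=f$. At iteration $n$, it selects a vector $g_n\in\mathcal D$ whose coefficient $c_n=\langle R^nf,g_n\rangle$ satisfies

$$|c_n|\ \ge\ \alpha\,\sup_{g\in\mathcal D}|\langle R^nf,g\rangle|, \tag{1}$$

and it sets

$$R^{n+1}f=R^nf-c_ng_n. \tag{2}$$

Any sequence of selections that satisfies (1) is allowed, whether or not it comes from a choice function. The vectors $R^{n+1}f$ and $g_n$ are orthogonal, so

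$$|c_n|^2=\|R^nf\|^2-\|R^{n+1}f\|^2. \tag{3}$$

The following statement is Theorem 1 of [6].

**Theorem 1** *For any $f\in\mathbf H$ and any pursuit that satisfies (1) and (2),*

$$\lim_{n\to+\infty}\|R^nf-P_{\mathbf W}f\|=0. \tag{4}$$

*Moreover,*

$$P_{\mathbf V}f=\sum_{n=0}^{+\infty}c_ng_n\qquad\text{and}\qquad\|P_{\mathbf V}f\|^2=\sum_{n=0}^{+\infty}|c_n|^2. \tag{5}$$

The only difficulty is the convergence in norm of the first series in (5). It results from an inequality that involves finitely many iterations.

**Lemma 1** *For any pursuit that satisfies (1) and (2), and any $0\le m\le n$,*

$$\Big\|\sum_{k=m}^{n}c_kg_k\Big\|^2\ \le\ \Big(3+\frac2\alpha\Big)\sum_{k=m}^{n}|c_k|^2. \tag{6}$$

Appendix A proves the lemma and then the theorem. The idea is that a block of consecutive terms is a difference of two residues. By (1), its correlation with any dictionary vector is controlled by its two end coefficients, however long the block is. Removing the larger end term therefore changes the squared norm of the block by at most a constant times the energy of that term.

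## 3 Relation to Earlier Proofs

The proof in [6] starts from the estimate

$$\|R^mf-R^nf\|^2\le\|R^mf\|^2-\|R^nf\|^2+\frac2\alpha\,|c_n|\sum_{k=m}^{n-1}|c_k|,\qquad m<n. \tag{7}$$

The last term contains a sum of absolute values, which the energy alone does not bound. A separate lemma shows that every square summable sequence satisfies

$$\liminf_{n\to+\infty}\ |c_n|\sum_{k=0}^n|c_k|=0. \tag{8}$$

Two residues are then compared through a third one, taken at a later iteration where the product in (8) is small. Borodin and Kopecká [1] follow the same scheme for remote projections on convex sets.

There are shorter variants. For $\alpha=1$ and a dictionary of tensor products, Le Bris, Lelièvre and Maday [5, Section 3.1] apply (7) along the iterations where $|c_n|$ reaches a running minimum. This gives a Cauchy subsequence. They identify its limit by weak convergence, and return to the full sequence by the monotonicity of the norms. Another route, in the spirit of Cancès, Ehrlacher and Lelièvre [2], first proves that $R^nf$ tends weakly to zero when $f\in\mathbf V$. It then bounds $|\langle f-R^nf,R^nf\rangle|$ by $\alpha^{-1}\sqrt n\,|c_n|\,\|f\|$, extracts a subsequence along which $n|c_n|^2$ tends to zero, and again concludes by monotonicity.

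Each of these proofs thus has three stages: an estimate, the construction of iterations at which it is useful, and a return to the whole sequence. Lemma 1 takes about as much computation as (7) alone. Since it is useful for every pair of indexes, the other two stages disappear.

The closest argument comes from a different problem. Sakai [8] considers successive orthogonal projections on finitely many subspaces, each of which is used at least once in every window of a fixed length. He bounds the squared distance between two iterates by a multiple of the sum of the squared steps between them, with a constant that depends on the window length. His proof, which is explained by Ginat [3, Section 4.3], shortens the interval by removing a group of steps at the end that carries more energy. The form of (6) and the removal of the heavier end are thus due to Sakai.

His theorem does not apply here, because a pursuit may project on infinitely many hyperplanes and never return to any of them. Our observation is that the selection rule (1) replaces this recurrence, and allows one to remove a single term at a time. To our knowledge, (6) has not been stated before for matching pursuits.

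## 4 Displacement of the Residues

By (2) and (3), Lemma 1 states that for any $m\le n$

$$\|R^mf-R^nf\|^2\le\Big(3+\frac2\alpha\Big)\big(\|R^mf\|^2-\|R^nf\|^2\big). \tag{9}$$

Over a range of iterations that extracts little energy, the residue is therefore almost constant, regardless of the number of iterations. Summing (9) along any sequence $n_0<n_1<\cdots$ and using (3) and (5), we obtain

$$\sum_{p\ge0}\|R^{n_{p+1}}f-R^{n_p}f\|^2\le\Big(3+\frac2\alpha\Big)\|P_{\mathbf V}f\|^2. \tag{10}$$

The convergence in Theorem 1 has no uniform rate. Indeed, if $\mathcal D$ is an orthonormal basis and $f$ is a unit vector with $N$ equal non-zero coordinates, then $\|R^nf\|^2=1-n/N$ for $n\le N$. The number of large displacements is nevertheless uniformly bounded. If $\|f\|=1$ and $\epsilon>0$, at most $(3+2/\alpha)\,\epsilon^{-2}$ of the differences in (10) have a norm larger than $\epsilon$, whatever the dictionary and the dimension.

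The next theorem shows that the term $2/\alpha$ in (6) is not an artifact of the proof.

**Theorem 2** *Let $0<\alpha\le1$ and $K<2/\alpha-1$. There exist an integer $N$, a finite dictionary in $\mathbf R^N$ and a pursuit that satisfies (1) and (2), such that*

$$\Big\|\sum_{k=0}^{N-1}c_kg_k\Big\|^2>K\sum_{k=0}^{N-1}|c_k|^2. \tag{11}$$

Appendix B constructs this example, which plays no role in the proof of Theorem 1. The smallest constant for which (6) holds for all pursuits of factor $\alpha$ thus lies between $2/\alpha-1$ and $2/\alpha+3$.

## 5 Conclusion

With a fixed optimality factor, consecutive terms of a matching pursuit accumulate no more than orthogonal vectors do, up to a constant. This finite property gives the whole convergence theorem of Mallat and Zhang, together with a uniform bound on the displacement of the residues. We have not determined the exact value of the best constant.

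When the optimality factor varies with the iteration, Temlyakov [9] characterized the sequences of factors that guarantee convergence, and Novikov [7] put this criterion in closed form. Lemma 1 needs factors bounded away from zero and does not recover these criteria.

## Appendix A: Proof of Theorem 1

We first prove Lemma 1, by induction on the number of terms in the block. There is nothing to prove for an empty block. Let $m\le n$. By (2),

$$S=\sum_{k=m}^nc_kg_k=R^mf-R^nf+c_ng_n.$$

Name the end indexes $\{i,j\}=\{m,n\}$ so that $|c_i|\le|c_j|$. The selection rule (1) at iteration $i$ gives

$$|\langle S,g_j\rangle|\le|\langle R^if,g_j\rangle|+|\langle R^jf,g_j\rangle|+|c_n|\le\frac{|c_i|}{\alpha}+|c_j|+|c_n|\le\Big(2+\frac1\alpha\Big)|c_j|.$$

Hence

$$\|S\|^2-\|S-c_jg_j\|^2=2\operatorname{Re}\langle S,c_jg_j\rangle-|c_j|^2\le\Big(3+\frac2\alpha\Big)|c_j|^2.$$

Since $j$ is an end index, $S-c_jg_j$ is a block of consecutive terms with one term fewer. The induction hypothesis applied to this block gives (6). $\square$

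We now prove Theorem 1. Equation (3) implies that $\sum_n|c_n|^2\le\|f\|^2$. By (6), the series $\sum_nc_ng_n$ satisfies the Cauchy criterion. Its sum $v$ belongs to $\mathbf V$, and $R^nf$ converges to $f-v$ by (2). For any $g\in\mathcal D$, rule (1) gives

$$|\langle f-v,g\rangle|=\lim_{n\to+\infty}|\langle R^nf,g\rangle|\le\lim_{n\to+\infty}\frac{|c_n|}{\alpha}=0.$$

Thus $f-v\in\mathbf W$, so $v=P_{\mathbf V}f$ and $f-v=P_{\mathbf W}f$. Finally, summing (3) yields

$$\sum_{n=0}^{+\infty}|c_n|^2=\|f\|^2-\|P_{\mathbf W}f\|^2=\|P_{\mathbf V}f\|^2.$$

This proves (4) and (5). $\square$

## Appendix B: Proof of Theorem 2

Let $\rho=1-\alpha$, with the convention $0^0=1$, and let $(e_k)_{0\le k<N}$ be an orthonormal basis of $\mathbf R^N$. The dictionary consists of the vectors

$$g_0=e_0,\qquad g_k=\rho\,g_{k-1}+\sqrt{1-\rho^2}\;e_k\quad(1\le k<N).$$

They satisfy $\langle g_i,g_k\rangle=\rho^{|i-k|}$, and they form a basis because $0\le\rho<1$. We can thus define $f$ by

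$$\langle f,g_k\rangle=\sum_{i=0}^k\rho^{k-i},\qquad0\le k<N.$$

Let $r_n=f-\sum_{i<n}g_i$. For $0\le n,k<N$,

$$\langle r_n,g_k\rangle=\sum_{i=n}^{k}\rho^{k-i}\quad\text{if }k\ge n,\qquad\qquad\langle r_n,g_k\rangle=-\sum_{i=k+1}^{n-1}\rho^{i-k}\quad\text{if }k<n.$$

All these inner products have a modulus at most $1/(1-\rho)=1/\alpha$, and $\langle r_n,g_n\rangle=1$. By induction on $n$, selecting $g_0,\dots,g_{N-1}$ in this order satisfies (1), with $R^nf=r_n$ and $c_n=1$. The pursuit is continued by selecting a vector of maximum correlation at each later iteration.

The energy of the first $N$ coefficients is $N$, and

$$\frac1N\Big\|\sum_{k=0}^{N-1}g_k\Big\|^2=1+2\sum_{l=1}^{N-1}\Big(1-\frac lN\Big)\rho^l.$$

By monotone convergence, the right-hand side tends to $1+2\rho/(1-\rho)=2/\alpha-1$ as $N$ increases. Hence (11) holds for $N$ large enough. $\square$
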